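# On the Assertions Needed for Relative Completeness of Satisfaction-based Probabilistic Hoare Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfaction-based probabilistic Hoare logic (PHL) specifies programs by true-or-false assertions about distributions of states. We determine exactly which assertions relative completeness requires in two standard settings. We consider all assertion languages that contain the polynomial inequalities between probabilities and are closed under Boolean connectives and substitution, and all proof systems that treat sequential composition through an intermediate assertion.

If programs may make a binary demonic choice, completeness forces the language to define every hyperarithmetical set of distributions. This holds even for programs that terminate almost surely under every scheduler. Conversely, hyperarithmetical assertions give a complete system for all programs. The oracle must be $\Pi^1_1$-hard, and this is optimal. Hence no such logic is complete relative to first-order arithmetic, although arithmetic decides all triples with polynomial assertions and terminating programs.

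Without demonic choice, a complete language with the usual sum and scaling connectives must define every set of distributions definable in second-order arithmetic. So must any language that is expressive in Cook's sense. Again these sets suffice.

## 1 Introduction

**Relative Completeness.** A Hoare logic is relatively complete if it derives every valid triple when given an oracle for the valid assertions. Cook [8] proved relative completeness for deterministic programs whenever the assertion language is *expressive*, meaning that it defines strongest postconditions. First-order arithmetic is expressive, and it has become the standard oracle. Wand [20] showed that completeness can fail for lack of intermediate assertions. Bergstra and Tucker [5] showed that it can hold without expressiveness. Clarke [7] found programming constructs that admit no complete Hoare logic, because their halting problem is undecidable over finite structures.

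**Probabilistic Hoare Logic.** Satisfaction-based PHL begins with Ramshaw [15]. Den Hartog and de Vink [9] and Chadha et al. [6] proved completeness results for loop-free programs, and the former asked whether their assertions are rich enough for loops. The logic Ellora [2] is complete when arbitrary sets of distributions count as assertions.

Sun, Su, Bian and Cui [18] take as assertions the Boolean combinations of polynomial inequalities between probabilities, and state a completeness theorem for While-loops. Their weakest preterm of a loop is an infinite series, which lies outside their grammar. Example 3.4 shows that this cannot be repaired within that grammar. The question is therefore what must be added to it, and how strong the oracle then becomes.

In neighboring logics the answer is first-order arithmetic. It suffices for expectation-based reasoning [4], for termination in the presence of demonic choice [12], and for probabilistic relational Hoare logic [17].

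**Demonic Choice and Sums.** The standard language of expectation-based verification, pGCL, combines random and demonic choice. McIver and Morgan [13] argued by example that judgments about probabilities of events do not compose in this setting. Recent work gives sound distributional logics [21] and multiobjective calculi [19] for such programs, without determining which assertions completeness requires.

For purely probabilistic programs, the logics of [2, 9, 15] use a sum connective to join the results of two branches. The logic of [9] also scales assertions by constants.

**Our Contribution.** We consider every assertion language that extends the closed, rational formulas of [18] and is closed under negation, conjunction and substitution. We call a proof system *compositional* if each triple it derives for $C_1;C_2$ has an intermediate assertion in the language. For such languages and sound compositional systems we prove the following.

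1. With demonic choice, completeness requires exactly the hyperarithmetical ($\Delta^1_1$) sets of distributions (Theorems 3.11 and 4.2). The lower bound uses only almost surely terminating programs, and the upper bound covers all programs. In particular, adding expectations, infinite sums and integer quantifiers is not enough, whatever the oracle (Corollary 3.12).

2. With demonic choice, the oracle must be $\Pi^1_1$-hard, so it cannot be replaced by first-order arithmetic. Two fixed triples force this, even if their proofs use auxiliary logical variables (Theorem 3.14). In contrast with Clarke's theorem, the difficulty of the triples is not the cause: arithmetic decides all triples of the kind we use (Proposition 3.15).

3. For the purely probabilistic programs of [18], a complete language with sums and scaling requires exactly the sets definable in second-order arithmetic. The same holds for a language that is expressive in Cook's sense (Theorems 3.13 and 4.2).

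Two earlier results are close in spirit. Abadi and Halpern [1] proved high undecidability for particular probability logics with quantifiers. Here no quantifiers are assumed, and the hardness is derived from completeness. Barwise [3] showed that closing $\omega$-logic under interpolation yields hyperarithmetical infinitary logic. Our first result is an analogue for Hoare's composition rule.

Section 2 introduces commands and assertion languages. Section 3 proves the lower bounds, and Section 4 gives the matching proof system. Section 5 concludes.

## 2 Probabilistic Hoare Logic with Arbitrary Assertions

### 2.1 Commands

For a countable set $U$, let $D(U)$ be the set of sub-distributions on $U$. We write $\mu(W)$ for the mass of a set $W$, $|\mu|$ for the total mass, and $\mu(h)=\sum_s\mu(s)h(s)$ for bounded $h$. The point mass at $s$ is $\delta_s$. The first marginal of $\lambda\in D(U\times J)$ is $\lambda_U$.

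A *deterministic state* assigns integers to countably many program variables, all but finitely many of which get $0$. A *probabilistic state* is a sub-distribution on deterministic states. Its restriction to the states satisfying $B$ is $\downarrow_B\mu$.

**Definition 2.1 (Commands).** Commands are given by
$$C::=\texttt{skip}\mid X\leftarrow E\mid X\xleftarrow{\$}\{a_1:k_1,\dots,a_n:k_n\}\mid X\leftarrow{?}\mid C;C\mid \texttt{if }B\texttt{ then }C\texttt{ else }C\mid\texttt{while }B\texttt{ do }C.$$
Expressions use $+,-,\times$, guards are quantifier-free, and probabilities are rational. A command is *pure* if it contains no demonic choice $X\leftarrow{?}$.

The set $[\![C]\!]\mu$ of *outcomes* is the usual singleton for the first three commands, and we identify it with its element. For the others,

- $[\![X\leftarrow{?}]\!]\mu=\{[\![X\leftarrow0]\!]\mu_0+[\![X\leftarrow1]\!]\mu_1:\mu_0+\mu_1=\mu\}$;
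- $[\![C_1;C_2]\!]\mu=\bigcup\{[\![C_2]\!]\nu:\nu\in[\![C_1]\!]\mu\}$;
- $[\![\texttt{if }B\texttt{ then }C_1\texttt{ else }C_2]\!]\mu=\{\nu_1+\nu_2:\nu_1\in[\![C_1]\!](\downarrow_B\mu),\ \nu_2\in[\![C_2]\!](\downarrow_{\neg B}\mu)\}$;
- $[\![\texttt{while }B\texttt{ do }C]\!]\mu=\{\sum_n\downarrow_{\neg B}\mu_n:\mu_0=\mu,\ \mu_{n+1}\in[\![C]\!](\downarrow_B\mu_n)\}$.

A command is *terminating* if $|\nu|=|\mu|$ for all $\mu$ and all $\nu\in[\![C]\!]\mu$.

Once loops are unrolled, these clauses choose, for each demonic assignment and each state, the fraction of the arriving mass that receives $1$. Such a choice is a randomized scheduler. Conversely, every randomized history-dependent scheduler determines such fractions. So the outcomes are exactly the final distributions under these schedulers, and "terminating" means almost sure termination under all of them. In particular, the outcomes of $\mu$ are the sums $\sum_S\mu(S)\nu_S$ with $\nu_S\in[\![C]\!]\delta_S$.

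### 2.2 Assertion Languages

A *basic formula* is a Boolean combination of inequalities between rational polynomials in terms $\mathbb P(\phi)$. Here $\phi$ is a first-order arithmetic formula whose free variables are program variables, and $\mathbb P(\phi)$ denotes the mass of the states satisfying $\phi$.

**Definition 2.2 (Assertion language).** An *assertion language* $\mathcal L$ is a set of finite strings with a satisfaction relation $\mu\models^I\Theta$, where $I$ interprets logical variables of any sorts. We require the following.

1. $\mathcal L$ contains the basic formulas and is closed under $\neg$ and $\wedge$. These ways of forming assertions are computable.
2. Each assertion depends only on the joint law of finitely many program variables and on finitely many logical variables. Logical variables can be renamed.
3. If $E$ is $0$ or a program variable, there is an assertion $\Theta[X/E]$ such that $\mu\models^I\Theta[X/E]$ iff $[\![X\leftarrow E]\!]\mu\models^I\Theta$.

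The *oracle* of $\mathcal L$ is its set of valid assertions.

A *domain* is a nonempty decidable set $U\subseteq\mathbb Z^d$. Strings and other finite objects are coded as integers.

**Definition 2.3 (Definable sets).** A set $\mathcal A\subseteq D(U)$ is *definable* if some assertion holds, under each interpretation, exactly when the law of $\bar X=(X_1,\dots,X_d)$ belongs to $\mathcal A$.

By substitution, any other tuple of distinct variables can replace $\bar X$. Definable sets are closed under Boolean operations. If $\mathcal A\subseteq D(U)$ is definable, so is $\{\lambda\in D(U\times J):\lambda_U\in\mathcal A\}$.

A set of sub-distributions is $\Sigma^1_n$ or $\Pi^1_n$ if a parameter-free formula of second-order arithmetic of that form defines it. The formula accesses $\mu$ through the relation $q<\mu(s)$, with $q$ rational. The set is *analytical* if it is $\Sigma^1_n$ for some $n$. It is *hyperarithmetical*, or $\Delta^1_1$, if it is both $\Sigma^1_1$ and $\Pi^1_1$. The hyperarithmetical sets are the effective Borel sets of all computable ordinal ranks [14].

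### 2.3 Proof Systems and Intermediate Assertions

A triple $\{\Phi\}C\{\Psi\}$ is *valid* if $\mu\models^I\Phi$ and $\nu\in[\![C]\!]\mu$ always imply $\nu\models^I\Psi$.

**Definition 2.4 (Intermediate assertions).** An *intermediate assertion* for $\{\Phi\}C_1;C_2\{\Psi\}$ is a $\Theta\in\mathcal L$ such that $\{\Phi\}C_1\{\Theta\}$ and $\{\Theta\}C_2\{\Psi\}$ are valid. We say that $\mathcal L$ *has intermediate assertions* for a class of commands if every valid such triple, with $\Phi,\Psi\in\mathcal L$ and $C_1,C_2$ in the class, has one.

A sound system is compositional if its only rules that apply to $C_1;C_2$ are the sequence rule and the rule of consequence, as in [18]. It stays compositional if we add sound rules, for arbitrary commands, that apply one connective or quantifier of $\mathcal L$ to the preconditions and to the postconditions. Indeed, we can apply the same connective to the intermediate assertions. A compositional system that is relatively complete for a class closed under composition gives $\mathcal L$ intermediate assertions for that class.

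The *sum* $\Theta_1+\Theta_2$ holds at the states $\mu_1+\mu_2$ with $\mu_i\models^I\Theta_i$. For rational $q\in(0,1)$, the *scaling* $q\Theta$ holds at the states $q\mu$ with $\mu\models^I\Theta$. We study three conditions on $\mathcal L$.

- **(DEM)** $\mathcal L$ has intermediate assertions for terminating commands.
- **(SUM)** $\mathcal L$ is closed under sums and scaling, and has intermediate assertions for pure terminating commands.
- **(EXP)** $\mathcal L$ contains the strongest postcondition of each assertion under each pure terminating command.

Each condition gives intermediate assertions for pure terminating commands. Under (SUM), definable sets are closed under sums and scaling, since a splitting of the law of $\bar X$ lifts proportionally to a splitting of the state.

## 3 Probabilistic Hoare Logic with Intermediate Assertions

The lower bounds are proved in four steps.

- Step 1: Show that a set is definable if it is both a strongest postcondition and a weakest precondition.
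- Step 2: Obtain infinite systems of linear inequalities in this way.
- Step 3: Use these systems to check a witness for a $\Sigma^1_1$ property.
- Step 4: Eliminate the witness.

### 3.1 Linear Assertions

A *routine* from $U$ to $V$ is a terminating command with designated input and output variables that maps inputs in $U$ to outputs in $V$. It begins by setting its non-input variables to $0$, and ends by setting its non-output variables to $0$. The set $R(\mu)$ of possible output laws depends only on the input law $\mu$, since a scheduler can replace any other initial information by randomization.

Pure commands can evaluate computable functions and toss a coin with a computed rational bias. We therefore describe routines informally. They all halt at once on inputs outside their domain.

**Lemma 3.1.** *Let $R_1$ be a routine to $U$, let $R_2$ be a routine from $U$, and let $\mathcal A_1,\mathcal A_2$ be definable. Suppose that*
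$$\mathcal A=\bigcup_{\mu\in\mathcal A_1}R_1(\mu)=\{\mu\in D(U):R_2(\mu)\subseteq\mathcal A_2\}.$$
*If $\mathcal L$ has intermediate assertions for $R_1$ and $R_2$, then $\mathcal A$ is definable. Under (EXP), every image of a definable set under a pure routine is definable.*

*Proof.* Let the outputs $\bar X$ of $R_1$ be the inputs of $R_2$, and let $\Theta_i$ define $\mathcal A_i$. The triple $\{\Theta_1\}R_1;R_2\{\Theta_2\}$ is valid, so it has an intermediate assertion $\Theta$. Obtain $\Theta'$ by substituting $0$ for every variable outside $\bar X$ on which $\Theta$ depends.

For $\mu\in D(U)$, let $\mu^\circ$ be the state in which $\bar X$ has law $\mu$ and all other variables are $0$. Fix $I$. A state in which $\bar X$ has law $\mu$ satisfies $\Theta'$ iff $\mu^\circ\models^I\Theta$.

If $\mu\in\mathcal A$, then $\mu^\circ$ is an outcome of $R_1$ from a state satisfying $\Theta_1$, so $\mu^\circ\models^I\Theta$. If $\mu^\circ\models^I\Theta$, then $R_2(\mu)\subseteq\mathcal A_2$, so $\mu\in\mathcal A$. Thus $\Theta'\wedge\mathbb P(\bar X\notin U)=0$ defines $\mathcal A$.

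For the last claim, take $\Theta$ to be the strongest postcondition. Then $\mu^\circ\models^I\Theta$ iff $\mu$ is in the image. ∎

**Definition 3.2 (Block systems).** Let $c:U\to\mathbb N_+$ and $h:U\to\mathbb Q\cap[-1,1]$ be computable. The *$n$-th block* is $c^{-1}(n)$. Let $h_n$ equal $h$ on this block and $0$ elsewhere. The associated *block system* is
$$\{\mu\in D(U):\mu(h_n)\ge0\text{ for all }n\}.$$

The next lemma uses the classical decomposition of a centered distribution into centered two-point distributions, familiar from Skorokhod embedding.

**Lemma 3.3.** *Every block system $\mathcal A$ is the image under a pure routine of a set defined by a basic formula. If $\mathcal L$ has intermediate assertions for pure terminating commands, then $\{\mu:\mu(h)\ge0\}$ is definable for every $h$ as in Definition 3.2.*

*Proof.* Let $W$ consist of the pairs $(s,s)$ with $h(s)\ge0$ and the pairs $(s,t)$ with $c(s)=c(t)$ and $h(s)<0<h(t)$. A basic formula defines $D(W)$. On $(s,s)$, the routine $\mathit{Mix}$ outputs $s$. On any other pair, it outputs $s$ with probability $h(t)/(h(t)-h(s))$, and $t$ otherwise.

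Each pair yields a distribution on one block under which $h$ has nonnegative mean. So the image of $D(W)$ lies in $\mathcal A$.

Conversely, let $\mu\in\mathcal A$. Within one block, put
$$p=\sum_{h(t)>0}h(t)\mu(t),\qquad q=\sum_{h(s)<0}|h(s)|\mu(s).$$
Then $q\le p$. If $q>0$, give each pair $(s,t)$ of the second kind in this block the weight $\mu(s)\mu(t)(h(t)-h(s))/p$. In total, $\mathit{Mix}$ sends mass $\mu(s)$ to $s$ and mass $\mu(t)q/p\le\mu(t)$ to $t$. Put the rest of $\mu$ on diagonal pairs. This gives an element of $D(W)$ with image $\mu$.

For the second claim, take $c$ constant. Let $R_2$ set $Y$ to $1$ with probability $(1+h(s))/2$. Its output satisfies $2\mathbb P(Y=1)\ge\mathbb P(\top)$ iff $\mu(h)\ge0$. Apply Lemma 3.1. ∎

**Example 3.4.** The formulas of [18] lack intermediate assertions for pure terminating commands, even with real constants and free variables. Otherwise the preceding proofs would yield a formula defining $\mu(h)\ge0$ for $h(n)=n/(1+|n|)$ on $\mathbb Z$. Under a fixed interpretation this formula mentions finitely many events. Set all variables other than $X_1$ to $0$. Then two values $0<a<b$ of $X_1$ satisfy the same events. The formula cannot distinguish $\frac12(\delta_{-b}+\delta_b)$, where $\mu(h)=0$, from $\frac12(\delta_{-b}+\delta_a)$, where $\mu(h)<0$. So no sound compositional system is complete for the grammar stated in [18].

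The following lemma is the central step. With demonic choice, a single quadratic postcondition tests infinitely many linear inequalities at once.

**Lemma 3.5.** *Under each of (DEM), (SUM) and (EXP), every block system $\mathcal A$ is definable.*

*Proof.* **(EXP)** This follows from Lemmas 3.1 and 3.3.

**(DEM)** The routine $\mathit{Test}$ has input $\bar X$ and outputs $Y,Z$. With $N,Y,Z$ initially $0$, it runs
$$\begin{aligned}
&K\leftarrow1;\\
&\texttt{while }K=1\texttt{ do }\big(N\leftarrow N+1;\ K\xleftarrow{\$}\{\tfrac12:0,\tfrac12:1\};\\
&\qquad\texttt{if }K=1\texttt{ then }(Y\leftarrow{?};\ K\leftarrow1-Y)\texttt{ else skip}\big).
\end{aligned}$$
If $Y=1$ afterwards, it sets $Z$ to $1$ with probability $2^{-N}(1+h_N(\bar X)/32)$. Each round exits with probability at least $1/2$, so $\mathit{Test}$ is terminating. We claim that $\mu\in\mathcal A$ iff every outcome satisfies
$$\mathbb P(Y=1)^2\le\mathbb P(\top)\,\mathbb P(Z=1).\tag{1}$$
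Lemmas 3.1 and 3.3 then finish this case. The claim is trivial for $\mu=0$, so assume $\mu\neq0$.

Fix a scheduler. Let $a(s,n)$ be the mass with input $s$ that exits in round $n$ with $Y=1$. Let $b(s,n)$ be the mass with input $s$ that continues after round $n$. Then $b(s,0)=\mu(s)$ and $b(s,n)=b(s,n-1)/2-a(s,n)\ge0$. Hence $\sum_n2^na(s,n)\le\mu(s)$. Put
$$\pi(s,n)=2^na(s,n),\qquad\pi(s,\infty)=\mu(s)-\sum_{n<\infty}\pi(s,n).$$
Also put $x_n=2^{-n}$ and $\varepsilon_n=x_n^2/32$, with $x_\infty=\varepsilon_\infty=0$ and $h_\infty=0$. Summing over $s\in U$ and $n\in\mathbb N_+\cup\{\infty\}$, we have
$$\mathbb P(Y=1)=\sum\pi(s,n)x_n,\qquad\mathbb P(Z=1)=\sum\pi(s,n)\big(x_n^2+\varepsilon_nh_n(s)\big).$$
With $\bar x=\mathbb P(Y=1)/|\mu|$, inequality (1) is therefore equivalent to
$$\sum\pi(s,n)\big[(x_n-\bar x)^2+\varepsilon_nh_n(s)\big]\ge0.\tag{2}$$

The scheduler that chooses $1$ exactly in round $n$ has $\pi(s,n)=\mu(s)$ and $\bar x=x_n$. For it, (2) reads $\varepsilon_n\mu(h_n)\ge0$. So if all outcomes satisfy (1), then $\mu\in\mathcal A$.

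Conversely, let $\mu\in\mathcal A$ and let the scheduler be arbitrary. Choose $m\in\mathbb N_+\cup\{\infty\}$ with $x_m$ nearest to $\bar x$. For $n\ne m$,
$$|x_n-\bar x|\ge\tfrac12|x_n-x_m|\ge\tfrac14\max(x_n,x_m),$$
so $(x_n-\bar x)^2\ge\varepsilon_n+\varepsilon_m$. Since $|h|\le1$, the bracket in (2) is then at least $\varepsilon_mh_m(s)$. This bound also holds for $n=m$. The sum is thus at least $\varepsilon_m\mu(h_m)\ge0$.

**(SUM)** Let $U^-=\{s:h(s)<0\}$, $U^+=U\setminus U^-$ and $x(s)=2^{-c(s)}$. By Lemma 3.3 and closure under sums, the sets
$$\mathcal E=\{\nu:\nu(h)=\nu(hx)=\nu(hx^2)=0\},\qquad\mathcal F=\mathcal E+D(U^+)$$
are definable. We claim that $\mathcal A$ is the complement of $(D(U)\setminus\mathcal F)+D(U^-)$. That is, $\mu\in\mathcal A$ iff every $\mu'$ obtained from $\mu$ by removing mass from $U^-$ lies in $\mathcal F$.

If $\mu\in\mathcal A$, then also $\mu'\in\mathcal A$. In each block, scale down the part of $\mu'$ on $U^+$ until $h$ has integral zero on that block. The result is in $\mathcal E$, so $\mu'\in\mathcal F$.

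Conversely, fix $n$ and obtain $\mu'$ by removing all mass on $U^-$ outside block $n$. Write $\mu'=\nu+\rho$ with $\nu\in\mathcal E$ and $\rho\in D(U^+)$. Then $\nu(h\cdot(x-2^{-n})^2)=0$, and the integrand is nonnegative on the support of $\nu$. So $h\nu$ vanishes outside block $n$. Hence $\mu(h_n)=\mu'(h_n)\ge\nu(h_n)=\nu(h)=0$. ∎

In Lemmas 3.6–3.10 we assume that one of the three conditions holds.

A *labelling* of $U$ is a computable function $k:U\times J\to\mathbb Q_{>0}$, where $J$ is a domain and $\sum_jk(s,j)=1$ for each $s$. Put $(\mu\otimes k)(s,j)=\mu(s)k(s,j)$. A pure routine turns $\mu$ into $\mu\otimes k$ by enumerating $J$ and accepting each label with its conditional probability.

**Lemma 3.6.** *The set $\Gamma_k=\{\mu\otimes k:\mu\in D(U)\}$ is definable. If $\mathcal B\subseteq D(U\times J)$ is definable, so is $\{\mu:\mu\otimes k\in\mathcal B\}$.*

*Proof.* Enumerate $J$ as $j_1,j_2,\dots$. The set $\Gamma_k$ is given by the equations
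$$k(s,j_{i+1})\lambda(s,j_i)=k(s,j_i)\lambda(s,j_{i+1}).$$
The equations with $i$ even involve disjoint pairs of points, as do those with $i$ odd. Each equation is two inequalities. So $\Gamma_k$ is an intersection of four block systems.

Now apply Lemma 3.1. Let $R_1$ forget the label, with $\mathcal A_1=\mathcal B\cap\Gamma_k$. Let $R_2$ sample the label, with $\mathcal A_2=\mathcal B$. ∎

**Lemma 3.7.** *Let $g_1,g_2,\dots:U\to\mathbb Q$ be uniformly computable, with a computable sequence of bounds $M_n\ge\sup|g_n|$.*

*(a) The set $\{\mu:\mu(g_n)\ge0\text{ for all }n\}$ is definable.*

*(b) Every Boolean combination of rational polynomial inequalities in $\mu(g_1),\dots,\mu(g_d)$ is definable.*

*Proof.* After rescaling, assume $|g_n|\le1$.

(a) Attach the label $n\ge1$ with probability $2^{-n}$. Apply Lemma 3.6 to the block system with $c(s,n)=n$ and $h(s,n)=g_n(s)$.

(b) Given $s$, attach independent bits $Y_1,\dots,Y_d$, where $Y_i=1$ with probability $(2+g_i(s))/4$. Then $\mu(g_i)=4\mathbb P(Y_i=1)-2\mathbb P(\top)$. Apply Lemma 3.6 to the resulting basic formula. ∎

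### 3.2 Hyperarithmetical and Analytical Assertions

For $\mathcal B\subseteq D(V\times\{0,1\})$, write $\Diamond\mathcal B=\{\lambda_V:\lambda\in\mathcal B\}$. We call mass *marked* if its last coordinate is $1$. Thus $\mu\in\Diamond\mathcal B$ says that some way of marking $\mu$ lies in $\mathcal B$.

A set $\mathcal A\subseteq D(U)$ is a *projection* if $\mathcal A=\{\lambda_U:\lambda\in\mathcal B\}$ for a definable $\mathcal B\subseteq D(U\times J)$. It is *guessable* if $\mathcal A=\{\mu:\mu\otimes k\in\Diamond\mathcal B\}$ for a labelling $k$ and a definable $\mathcal B\subseteq D(U\times J\times\{0,1\})$.

**Lemma 3.8.**

*(a) Every guessable set is a projection.*

*(b) Under (SUM) or (EXP), the operation $\Diamond$ preserves definability, and every guessable set is definable.*

*(c) A projection whose complement is guessable is definable.*

*Proof.* (a) Project the definable set $\{\lambda\in\mathcal B:\lambda_{U\times J}\in\Gamma_k\}$ to $U$.

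(b) By Lemma 3.6 it suffices to treat $\Diamond$. Under (EXP), apply Lemma 3.1 to the routine that forgets the mark.

Under (SUM), let $\mathcal B'$ consist of those $\lambda\in\frac13\mathcal B+D(V\times\{2\})$ with $\lambda(s,0)+\lambda(s,1)=\lambda(s,2)$ for all $s$. It is definable by Lemma 3.7. Its elements consist of some $\beta/3$ with $\beta\in\mathcal B$, together with a copy of $\beta_V/3$ at label $2$. Let $u$ be the uniform labelling by $\{0,1,2\}$. Then
$$\mu\in\Diamond\mathcal B\iff\mu\otimes u\in\mathcal B'+D(V\times\{0,1\}).$$
Indeed, the mass at label $2$ forces $\beta_V=\mu$, and in that case $\beta/3\le\mu\otimes u$. Apply Lemma 3.6.

(c) Under (SUM) or (EXP), use (b). Under (DEM), let $k$ and $\mathcal B$ witness that the complement is guessable. In Lemma 3.1, let $R_1$ perform the projection. Let $R_2$ sample the label from $k$ and then choose the mark by $Y\leftarrow{?}$. Its outcomes are exactly the markings of $\mu\otimes k$. Take $\mathcal A_2$ to be the complement of $\mathcal B$. ∎

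**Lemma 3.9.** *If $W_1,W_2,\dots\subseteq U$ are uniformly decidable, then $\mathcal A=\{\mu:\mu(W_n)>0\text{ for all }n\}$ is definable.*

*Proof.* We use Lemma 3.8(c). By Lemma 3.7, the set of nonzero $\lambda\in D(U\times\mathbb N_+\times\mathbb N_+)$ satisfying, for all $n$,
$$\sum_{s,j}\lambda(s,n,j)=2^{-n}|\lambda|,\qquad\sum_{s,j}\frac{\lambda(s,n,j)}j\le\lambda_U(W_n)$$
is definable. These conditions imply $\lambda_U(W_n)>0$. Conversely, given $\mu\in\mathcal A$, choose $j_n\ge1/\mu(W_n)$ and put $\lambda(s,n,j_n)=2^{-n}\mu(s)$. So $\mathcal A$ is a projection.

To guess the complement, attach the label $n$ with probability $2^{-n}$. Let $\nu$ be the marked part of $\lambda$, and let $x(s,n)=2^{-n}$. Let $\mathcal B$ consist of $0$ and all $\lambda$ with
$$|\nu|>0,\qquad\nu\{(s,n):s\in W_n\}=0,\qquad\nu(x^2)|\nu|=\nu(x)^2,\qquad\nu(x)|\lambda|=|\nu|^2.$$
It is definable by Lemma 3.7(b).

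Suppose that a marking of the labelled $\mu\ne0$ lies in $\mathcal B$. By the third condition, $x$ has variance zero under $\nu$, so $\nu$ lives on one label $n$. By the fourth, $|\nu|=2^{-n}|\mu|$, so all mass with that label is marked. By the second, $\mu(W_n)=0$. Conversely, if $\mu(W_n)=0$, marking exactly the label $n$ gives an element of $\mathcal B$. ∎

We can now check an arbitrary second-order witness. The marks spell out an infinite binary sequence, and one quadratic equation prevents them from mixing several sequences.

**Lemma 3.10.** *Every $\Sigma^1_1$ set $\mathcal A\subseteq D(U)$ is guessable.*

*Proof.* Enumerate $U$ as $u_1,u_2,\dots$. Let $p$ be a computable injection from pairs of natural numbers to positive even numbers. For $y=y_1y_2\ldots\in\{0,1\}^\omega$, put
$$r_i(y)=\sum_{j\ge1}2^{-j}y_{p(i,j)}.$$
Say that $y$ *describes* $\mu\neq0$ if $r_0(y)=|\mu|$ and $r_i(y)=\mu(u_i)/|\mu|$ for every $u_i$. Every nonzero $\mu$ has a description.

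The set of descriptions of members of $\mathcal A$ is $\Sigma^1_1$ and depends only on the even digits. By Kleene's normal form [14], membership in it is equivalent to the existence of $\alpha\in\mathbb N^{\mathbb N}$ satisfying a $\Pi^0_1$ condition. Store $\alpha$ in the odd digits, as the gaps between successive ones. Having infinitely many such ones is a $\Pi^0_2$ condition. We obtain a $\Pi^0_2$ set $G$ such that a nonzero $\mu$ is in $\mathcal A$ iff some $y\in G$ describes it. Write
$$G=\{y:\text{for every }n,\text{ some prefix of }y\text{ is in }V_n\},$$
where the $V_n$ are uniformly decidable sets of strings.

Use the labels $J=\{0,1\}^*\cup\{\star\}$, with probabilities $w(v)=4^{-|v|-1}$ and $w(\star)=1/2$. These sum to $1$. For nonzero $\lambda\in D(U\times J\times\{0,1\})$, put
$$f(j)=\frac{\lambda(U\times\{j\}\times\{1\})}{w(j)|\lambda|},\qquad d_\ell=\sum_{|v|=\ell,\ v_\ell=1}f(v),\qquad t_0=f(\star),\qquad t_i=\frac{\lambda_U(u_i)}{|\lambda|}.$$
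For a finite or infinite string $v$, put $\theta(v)=\sum_i4^{-i}v_i$. For nonempty finite $v$, let $v^-$ be $v$ without its last digit. Consider the following conditions, where $\langle\rangle$ is the empty string.

1. $f(\langle\rangle)=1$, and $f(v)=f(v0)+f(v1)$ for all $v$.
2. $\sum_{v\ne\langle\rangle}f(v)\big(\theta(v)^2-\theta(v^-)^2\big)=\Big(\sum_{v\ne\langle\rangle}f(v)\big(\theta(v)-\theta(v^-)\big)\Big)^2$.
3. $f(\star)=|\lambda|$.
4. $\big|t_i-\sum_{j=1}^n2^{-j}d_{p(i,j)}\big|\le2^{-n}$ for all $i$ and $n$.
5. For every $n$, some $v\in V_n$ has $f(v)>0$.

Let $\mathcal B$ consist of the nonzero $\lambda$ satisfying them, together with $0$ if $0\in\mathcal A$.

The set $\mathcal B$ is definable. After multiplication by $|\lambda|$, conditions 1 and 4 fall under Lemma 3.7(a). The differences in condition 2 lie in $[0,4w(v)]$, so both sums have the form $\lambda(g)/|\lambda|$ with $g$ computable and bounded. Hence conditions 2 and 3 fall under Lemma 3.7(b). Condition 5 falls under Lemma 3.9.

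Let $0\neq\lambda\in\mathcal B$. By condition 1, there is a probability measure on $\{0,1\}^\omega$ giving each prefix $v$ the probability $f(v)$. By telescoping, condition 2 says that $\theta$ has variance zero under this measure. Since $\theta$ is injective on $\{0,1\}^\omega$, the measure is concentrated on one sequence $y$. Thus $d_\ell=y_\ell$. Conditions 3 and 4 say that $y$ describes $\lambda_U$, and condition 5 says that $y\in G$. So $\lambda_U\in\mathcal A$.

Conversely, let $y\in G$ describe $\mu$. In $\mu\otimes w$, mark all mass whose label is a prefix of $y$, and the fraction $|\mu|$ of the mass with label $\star$. The result satisfies conditions 1–5. Therefore $\mathcal A=\{\mu:\mu\otimes w\in\Diamond\mathcal B\}$. ∎

**Theorem 3.11.** *An assertion language satisfying (DEM) defines every hyperarithmetical set of sub-distributions on every domain.*

*Proof.* Such a set and its complement are both guessable by Lemma 3.10. Apply Lemma 3.8(a) and (c). ∎

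**Corollary 3.12.** *Fix an interpretation $I_0$. If $\{(\Theta,S):\Theta\in\mathcal L,\ \delta_S\models^{I_0}\Theta\}$ is hyperarithmetical, then no sound compositional system over $\mathcal L$ is relatively complete for terminating commands.*

*Proof.* Let $S_e$ give $X_1$ the value $e$ and all other variables $0$. Let $\mathcal A$ consist of the $\delta_e$ such that $e$ is not the code of an assertion true at $\delta_{S_e}$ under $I_0$. This set is hyperarithmetical. Under (DEM), an assertion with some code $e$ defines it. Then $\delta_e\in\mathcal A$ iff $\delta_e\notin\mathcal A$. ∎

The corollary applies to the extension of the basic formulas by integer variables and quantifiers, infinite sums, limits, and expectations of arithmetical functions. At a point mass and a computable $I_0$, each such assertion translates effectively into an arithmetic sentence, and arithmetic truth is hyperarithmetical.

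**Theorem 3.13.** *An assertion language satisfying (SUM) or (EXP) defines every analytical set of sub-distributions on every domain. Every analytical set of integers is many-one reducible to its oracle.*

*Proof.* We show by induction on $n$ that all $\Sigma^1_n$ sets are definable. The case $n=1$ follows from Lemmas 3.10 and 3.8(b).

A $\Sigma^1_{n+1}$ set has the form $\mathcal A=\{\mu:\exists r\in[0,1]\ (\mu,r)\in P\}$ with $P$ in $\Pi^1_n$. Let $\mathcal B$ consist of the nonzero $\lambda\in D(U\times\{0,1\})$ with
$$\big(\lambda_U,\ \lambda(U\times\{1\})/|\lambda|\big)\in P,$$
together with $0$ if $0\in\mathcal A$. This set is $\Pi^1_n$, so it is definable by induction and negation. Then $\mathcal A=\Diamond\mathcal B$ is definable by Lemma 3.8(b).

Finally, let $M\subseteq\mathbb Z$ be analytical and let $\Theta$ define $\{\delta_e:e\in M\}$. Then $e\in M$ iff $\mathbb P(X_1=e)=1\to\Theta$ is valid. ∎

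### 3.3 The Oracle for Demonic Choice

Some systems, such as that of [6], can record an initial value in a fresh logical variable and later discard it, although their language has no quantifiers. To cover this, call $\Theta$ a *weak intermediate assertion* if the property "$\Theta$ holds under some interpretation" makes both halves of the triple valid. This property need not be an assertion of $\mathcal L$. For triples between basic formulas, every intermediate assertion is a weak one.

**Theorem 3.14.** *There are two valid triples, with basic formulas and terminating commands, such that every assertion language containing weak intermediate assertions for both has a $\Pi^1_1$-hard oracle. In particular, this oracle is not computable from first-order arithmetic truth.*

*Proof.* By Kleene's normal form, there are uniformly decidable nonempty trees $T_e\subseteq\mathbb N^*$ such that $\{e:T_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete. Let $U=\{(e,v):v\in T_e\}$. For $i\in\{0,1\}$, let $\mathcal A^i$ be given by the inequalities
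$$\mu(e,v)\le2\sum_{v'\text{ a child of }v\text{ in }T_e}\mu(e,v')\qquad\text{for }|v|\equiv i\pmod2.$$
For fixed $i$ these inequalities involve disjoint sets of points, so $\mathcal A^i$ is a block system. Take the two triples for $\mathit{Mix};\mathit{Test}$ from Lemmas 3.3 and 3.5.

The proof of Lemma 3.1 turns their weak intermediate assertions into assertions $\Theta^0,\Theta^1$ such that $\Theta^i$ holds under some interpretation iff the law of $\bar X$ is in $\mathcal A^i$. Rename their logical variables apart. Then
$$\Theta^0\wedge\Theta^1\wedge\mathbb P\big(\bar X=(e,\langle\rangle)\big)>0\tag{3}$$
is satisfiable iff some $\mu\in\mathcal A^0\cap\mathcal A^1$ gives positive mass to the root of $T_e$.

Under such a $\mu$, every node of positive mass has a child of positive mass, so $T_e$ has an infinite branch. Conversely, given an infinite branch, put mass $2^{-n-1}$ on its node of depth $n$. So the negation of (3) is valid iff $T_e$ has no infinite branch.

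The last claim holds because every set computable from arithmetic truth is $\Delta^1_1$. ∎

This hardness comes from the intermediate assertions. The triples themselves are much simpler.

**Proposition 3.15.** *From basic formulas $\Phi,\Psi$ and a terminating command $C$, one can compute an arithmetic sentence that is true iff $\{\Phi\}C\{\Psi\}$ is valid.*

*Proof.* Restrict states to the variables of the triple. Let $\phi_1,\dots,\phi_a$ and $\psi_1,\dots,\psi_b$ be the events in $\Phi$ and $\Psi$. Let $Z\subseteq\mathbb R^{a+b}$ be the semialgebraic set of their values that satisfy $\Phi$ and falsify $\Psi$.

For a finite nonempty set $F$ of states, let $H_F$ be the set of vectors $((\mu(\phi_i))_i,(\nu(\psi_j))_j)$ with $\mu\in D(F)$ and $\nu\in[\![C]\!]\mu$. The vector arising from an arbitrary $\mu$ is a countable convex combination of $0$ and vectors arising from point masses. A countable convex combination of a bounded set of points in Euclidean space is a finite convex combination of those points [16]. So the triple fails iff some $H_F$ meets $Z$.

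Define $H_{F,n}$ in the same way, counting only output mass that halts within $n$ steps. It is the convex hull of $0$ and finitely many rational points, one for each state in $F$ and each deterministic $n$-step scheduler. These points are arithmetically definable from $F$ and $n$. Let $e_{F,n}$ be the largest probability of running for more than $n$ steps from a state in $F$. It is a computable rational.

Schedulers form a compact product of copies of $[0,1]$. The probability of exceeding $n$ steps is continuous on this space and decreases to $0$. By Dini's theorem, $e_{F,n}\to0$. Hence the output probabilities are continuous in $\mu$ and the scheduler, and $H_F$ is compact. Its Hausdorff distance from $H_{F,n}$ in the maximum norm is at most $e_{F,n}$.

Write $Z$ in disjunctive normal form with atoms $q=0$ and $q>0$. Replacing each $q>0$ by $q\ge1/m$ gives closed sets $Z_m$ whose union is $Z$. By compactness, $H_F$ meets $Z_m$ iff, for every $n$, some points of $H_{F,n}$ and $Z_m$ are at distance at most $e_{F,n}$. By Tarski's decision procedure, this last condition is decidable from the points spanning $H_{F,n}$. Prefixing it with $\exists F\,\exists m\,\forall n$ expresses failure of the triple in arithmetic. ∎

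## 4 Probabilistic Hoare Logic with Hyperarithmetical Assertions

We now show that the lower bounds are exact. Commands in this section need not terminate.

### 4.1 Hyperarithmetical Formulas

We use three standard facts about a recursively presented Polish space $\mathcal X$. They apply to $D(\mathbb Z^d)$ with the $\ell^1$ metric, to sequences from this space, and to finite products of these.

- **Separation** [14]. Two disjoint $\Sigma^1_1$ sets are separated by a $\Delta^1_1$ set.
- **Reflection** [11]. Let $\mathcal P$ be a property of subsets of $\mathcal X$ such that $\{e:\mathcal P(Q_e)\}$ is $\Pi^1_1$ for every $\Sigma^1_1$ set $Q\subseteq\mathbb N\times\mathcal X$. Then every $\Sigma^1_1$ set with property $\mathcal P$ is contained in a $\Delta^1_1$ set with property $\mathcal P$.
- **Coding** [10]. The $\Delta^1_1$ subsets of $\mathcal X$ can be named by a $\Pi^1_1$ set of integers, so that membership and non-membership in a named set are uniformly $\Pi^1_1$.

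Let logical variables range over laws of finitely many program variables and over sequences of such laws. The language $\mathcal L_{\rm hyp}$ consists of the basic formulas and the names of $\Delta^1_1$ relations between the current law and finitely many logical variables, closed under $\neg$, $\wedge$ and substitution. It is an assertion language. By coding, its oracle is $\Pi^1_1$.

The language $\mathcal L_{\rm an}$ is defined in the same way from formulas of second-order arithmetic. By induction on $C$, the relation $\nu\in[\![C]\!]\mu$ is $\Sigma^1_1$. Hence $\mathcal L_{\rm an}$ satisfies (EXP) and (SUM).

### 4.2 Proof System with Hyperarithmetical Formulas

Restrict states to the variables of the triple being proved. Write $\mathsf{now}$ for the current law, and $\Theta(z)$ for the statement that $z$ satisfies $\Theta$. For a binary relation $Q$ named in the language, abbreviate the triple $\{\mathsf{now}=z\}\,C\,\{Q(z,\mathsf{now})\}$ by $C\sqsubseteq Q$.

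**Definition 4.1 (Proof system).** The system consists of the usual rules $SEQ$ and $CONS$ and the following rules, whose displayed logical variables are fresh. In $ATOM$, the command $C$ is $\texttt{skip}$ or an assignment of any of the three kinds.

$$ATOM:\ \frac{\models\Phi(z)\wedge y\in[\![C]\!]z\to\Psi(y)}{\vdash\{\Phi\}C\{\Psi\}}$$

$$IF:\ \frac{\vdash C_1\sqsubseteq Q_1\quad\vdash C_2\sqsubseteq Q_2\quad\models\Phi(z)\wedge Q_1(\downarrow_Bz,y_1)\wedge Q_2(\downarrow_{\neg B}z,y_2)\wedge y=y_1+y_2\to\Psi(y)}{\vdash\{\Phi\}\,\texttt{if }B\texttt{ then }C_1\texttt{ else }C_2\,\{\Psi\}}$$

$$WHILE:\ \frac{\vdash C\sqsubseteq Q\qquad\models\Phi(z_0)\wedge\forall n\,Q(\downarrow_Bz_n,z_{n+1})\wedge y=\sum_n\downarrow_{\neg B}z_n\to\Psi(y)}{\vdash\{\Phi\}\,\texttt{while }B\texttt{ do }C\,\{\Psi\}}$$

The outcome relation in $ATOM$ is arithmetical. For $X\leftarrow{?}$, it says that $y$ is concentrated on $X\in\{0,1\}$ and has the same law as $z$ on the other variables. So each side condition is the validity of a single assertion, and derivations are finite. The last premise of $WHILE$ is a relational version of the limit conditions in [2, 9].

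**Theorem 4.2.** *Over both $\mathcal L_{\rm hyp}$ and $\mathcal L_{\rm an}$, this system is sound, compositional and relatively complete for all commands. Consequently:*

1. *A set is definable in every assertion language satisfying (DEM) iff it is hyperarithmetical. The language $\mathcal L_{\rm hyp}$ defines exactly these sets, and its oracle is $\Pi^1_1$-complete.*
2. *A set is definable in every assertion language satisfying (SUM) iff it is analytical. The same holds for (EXP). The language $\mathcal L_{\rm an}$ defines exactly these sets.*

*Proof.* The triple $C\sqsubseteq Q$ is valid iff $Q$ contains the outcome relation of $C$. Soundness of each rule therefore follows from the corresponding clause of Definition 2.1. Only $SEQ$ and $CONS$ apply to a sequence, so the system is compositional.

For completeness over $\mathcal L_{\rm hyp}$, we use induction on the command, for all valid triples at once.

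- (ATOM) The premise restates validity of the triple.
- (SEQ) Consider the pairs $(\nu,I)$ such that $\nu$ is an outcome of $C_1$ from a state satisfying $\Phi$ under $I$. Consider also the pairs such that some outcome of $C_2$ from $\nu$ falsifies $\Psi$ under $I$. Both sets are $\Sigma^1_1$, and they are disjoint by validity. Separation gives an intermediate assertion, and the induction hypothesis applies to both halves.
- (WHILE) Let $\mathcal P(Q)$ say that the last premise is valid. All its second-order quantifiers are universal, $Q$ occurs only in the antecedent, and its other parts are $\Delta^1_1$. So $\mathcal P$ meets the hypothesis of reflection. By validity of the triple, the outcome relation of the body $C$ has property $\mathcal P$. It is therefore contained in a $\Delta^1_1$ relation $Q$ with property $\mathcal P$. The triple $C\sqsubseteq Q$ is valid, so it is derivable by induction.
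- (IF) Start with the outcome relations of $C_1$ and $C_2$. Apply reflection as in the previous case, first to $Q_1$ and then to $Q_2$, keeping the other relation fixed.

Over $\mathcal L_{\rm an}$, the same induction works with strongest postconditions and the outcome relations themselves.

A set definable in $\mathcal L_{\rm hyp}$ is hyperarithmetical, as we see by fixing a computable interpretation. Likewise, a set definable in $\mathcal L_{\rm an}$ is analytical. Statements 1 and 2 now follow from Theorems 3.11, 3.13 and 3.14. ∎

By Theorem 3.13, the language $\mathcal L_{\rm hyp}$ is not expressive. So in PHL, completeness and Cook's expressiveness differ already over the standard integers.

## 5 Conclusions and Future Work

We determined the assertions that compositional satisfaction-based PHL needs, for languages that contain the basic formulas and are closed under Boolean connectives and substitution. Demonic choice requires the hyperarithmetical sets and a $\Pi^1_1$ oracle. For purely probabilistic programs, sums with scaling, or Cook's expressiveness, require all of second-order arithmetic. In these settings first-order arithmetic cannot serve as the oracle.

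The hypotheses show where a weaker oracle remains possible. The lower bounds on the oracle do not cover pure programs over languages that satisfy neither (SUM) nor (EXP). They also do not cover systems that avoid even weak intermediate assertions, such as the direct translation in Proposition 3.15.

Theorems 3.11 and 3.13 use negation, and our proofs use quadratic formulas. It remains to find the least complete languages when negation is dropped or only linear comparisons are given. The same questions arise for satisfaction-based quantum Hoare logic.
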